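# Average-distance problem with curvature penalization: optimal regularity and support-independent curvature bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study curves which approximate a measure $\mu$ on $\mathbb R^d$ by minimizing $\int\operatorname{dist}^p\,d\mu+\lambda\cdot\text{length}+\varepsilon\int\kappa^2$, with $p\ge1$. For compactly supported $\mu$, Lu and Slepčev proved that minimizers are $C^{1,1}$, with a bound which, for $p>1$, grows with the diameter of the support. We prove that, for every finite measure with finite $p$-th moment, minimizers are $C^{2,1}$ with third derivative of bounded variation. They need not be $C^3$. We bound the second and third derivatives by quantities which depend on $\mu$ only through its total mass $m$. These bounds have the optimal order for all $m,\lambda,\varepsilon$ if $p>1$, and for large $m/\lambda$ if $p=1$. For $p>1$ and fixed $m,\lambda$, the best curvature bound is $(1+o(1))\sqrt{\lambda/\varepsilon}$ as $\varepsilon\to0$.

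## 1. Introduction

In the average-distance problem of Buttazzo, Oudet and Stepanov [2], one looks for a short connected set which is close, on average, to a given measure. Its version for parameterized curves [4, 10] is a regularization of the principal curves of Hastie and Stuetzle [7, 8]. Penalizing length alone does not prevent corners, even for smooth densities, as Slepčev showed in [16]. This led Lu and Slepčev [11] to add a bending term. We consider their problem, replacing compactness of the support by a moment condition.

A curve $\varphi:[0,L]\to\mathbb R^d$ is *admissible* if $\varphi\in H^2$ and $|\varphi'|=1$. Points ($L=0$) are admissible too. The image of $\varphi$ is denoted by $\Gamma_\varphi$.

**Problem 1.1.** Let $d\ge2$, $p\ge1$ and $\lambda,\varepsilon>0$. Let $\mu\ge0$ be a Borel measure on $\mathbb R^d$ with mass $m\in(0,\infty)$ and $\int|x|^p\,d\mu<\infty$. Among admissible curves, minimize
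$$
\mathcal E(\varphi):=\int_{\mathbb R^d}\operatorname{dist}(x,\Gamma_\varphi)^p\,d\mu(x)+\lambda L+\varepsilon\int_0^L|\varphi''|^2\,ds .
$$

The main theorem of [11] states that, for compactly supported $\mu$, minimizers are $C^{1,1}$ and
$$
\varepsilon\|\varphi''\|_\infty^2\le 2\lambda+4p\,(2\operatorname{diam}\operatorname{supp}\mu)^{p-1}.\tag{1.1}
$$
The estimates in [11] are written for $m=1$, and (1.1) should be read with this normalization. The same paper argues heuristically that the order $\varepsilon^{-1/2}$ for the curvature is optimal. To our knowledge, neither the regularity nor the bound has been improved.

Several related problems have been studied. Du, Lu and Wang [5] proved $C^{1,1}$ regularity for an analogous functional on convex planar domains. Kobayashi, Hayase and Kim [9] studied fitting under a Sobolev constraint. For elastic curves subject to forces which are measures, the natural regularity is $W^{3,\infty}$: see Dayrens, Masnou and Novaga [3] for confined curves, Müller and Yoshizawa [13] for obstacles, and Scholtes, Schumacher and Wardetzky [15, Remark 2.6] for point loads.

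Problem 1.1 has an intrinsic length and a dimensionless mass,
$$
\ell:=\sqrt{\varepsilon/\lambda},\qquad M:=\frac{m\,\ell^{\,p-1}}{\lambda}.
$$
Our main result shows that these two numbers control the minimizers, however the mass is distributed.

**Theorem 1.2.** *Let $\varphi$ be a minimizer of Problem 1.1 with length $L>0$.*

*(i) We have $\varphi\in C^{2,1}([0,L])$, $\varphi'''\in BV(0,L)$ and $\varphi''(0)=\varphi''(L)=0$. If $\mu$ has compact support, then*
$$
\varepsilon\|\varphi''\|_\infty^2\le\lambda+\tfrac p2\,m\,(\operatorname{diam}\operatorname{supp}\mu)^{p-1}.\tag{1.2}
$$

*(ii) With no assumption on the support,*
$$
\|\varphi''\|_\infty\le \frac C\ell\,(1+M)^{\frac1{3p}},\qquad \|\varphi'''\|_\infty\le\frac C{\ell^2}\,(1+M)^{\frac1p}.\tag{1.3}
$$
*The constant $C$ depends only on $p$ if $p\le2$, and only on $p$ and $d$ if $p>2$.*

*(iii) Let $p>1$ and $\delta>0$. There is $M_0=M_0(\delta,p,d)>0$ such that, if $M\le M_0$,*
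$$
\|\varphi''\|_\infty\le\frac{1+\delta}{\ell},\qquad\|\varphi'''\|_\infty\le\frac{\sqrt5/2+\delta}{\ell^2}.
$$

For $p>1$ and fixed $m,\lambda$, part (iii) applies to all small $\varepsilon$. The next theorem shows that $C^3$ regularity can fail, and that the exponents in (ii) and the constants in (iii) are sharp.

**Theorem 1.3.** *Let $d\ge2$, $p\ge1$ and $m,\lambda,\varepsilon>0$.*

*(i) There are $c,M_1>0$, depending only on $p$, with the following property. If $M\ge M_1$, there is a measure of mass $m$, made of three atoms, for which every minimizer fails to be $C^3$ and satisfies*
$$
\|\varphi''\|_\infty\ge c\,\ell^{-1}M^{\frac1{3p}},\qquad\|\varphi'''\|_\infty\ge c\,\ell^{-2}M^{\frac1p}.
$$

*(ii) If $p>1$, then for every $\delta>0$ there is a compactly supported measure of mass $m$ for which every minimizer fails to be $C^3$ and satisfies*
$$
\|\varphi''\|_\infty\ge(1-\delta)\,\ell^{-1},\qquad\|\varphi'''\|_\infty\ge(\sqrt5/2-\delta)\,\ell^{-2}.
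$$

Thus for $p>1$ both bounds in (1.3) are optimal up to a constant factor, for all $m,\lambda,\varepsilon$. For $p=1$ we claim this only when $M=m/\lambda$ is large. Some restriction is needed, since for $p=1$ and $M<2$ all minimizers are points (Remark 3.2).

Theorem 1.2(i) combines two known ingredients. One is the first variation of the distance term [1, 4, 9], called the barycenter field in [9]. The other is the bootstrap argument of [3].

Parts (ii) and (iii) use global minimality. A curve can be cut, and its pieces moved and reconnected, at the cost of $\lambda$ times the gaps plus $O(\sqrt{\lambda\varepsilon})$ per cut. We may therefore test minimality with *discontinuous* displacements. For (iii) we also use a Modica–Mortola type estimate and the borderline elastica, whose role in limits of vanishing stiffness was shown by Miura [12].

Section 2 contains the normalization, existence and two elementary lemmas. In Section 3 we prove both theorems, and deduce higher regularity when $\mu$ has a density.

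## 2. Preliminaries

Set $\tilde\varphi(s):=\varphi(\ell s)/\ell$, and let $\tilde\mu$ be $\ell^{p-1}/\lambda$ times the image of $\mu$ under $x\mapsto x/\ell$. Then $\tilde\mu$ has mass $M$, and $\mathcal E(\varphi)$ equals $\lambda\ell$ times the energy of $\tilde\varphi$ for the measure $\tilde\mu$ with both parameters equal to $1$. Moreover $\|\tilde\varphi^{(j)}\|_\infty=\ell^{j-1}\|\varphi^{(j)}\|_\infty$. Hence, unless stated otherwise, we assume
$$
\lambda=\varepsilon=1,\qquad\mu(\mathbb R^d)=M.
$$
We write $W(\gamma):=\int(1+|\gamma''|^2)\,ds$ for the elastic energy of an admissible curve. A regular $H^2$ curve is identified with its arc-length parameterization. Positive constants $C,c$ depend only on $p$ if $p\le2$, and on $p,d$ if $p>2$. A subscript marks any further dependence.

Existence is proved in [11] for compact support, and the direct method works equally well here.

**Lemma 2.1.** *Problem 1.1 has a minimizer.*

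*Proof.* Points have finite energy. Along a minimizing sequence $\varphi_n$ the lengths $L_n$ are bounded. Since $\mu\ne0$ and the distance term is bounded, the curves stay in a fixed ball. The curves $\gamma_n(t):=\varphi_n(L_nt)$ satisfy $\int_0^1|\gamma_n''|^2=L_n^3\int_0^{L_n}|\varphi_n''|^2$. So a subsequence converges, weakly in $H^2$ and strongly in $C^1$, to a curve of constant speed $L=\lim L_n$. The distance term converges by dominated convergence. The bending term is lower semicontinuous if $L>0$, and vanishes for the limit if $L=0$. ∎

The next lemma uses paths made of circular arcs and segments, as in Dubins [6].

**Lemma 2.2.** *Given $P,Q\in\mathbb R^d$ and unit vectors $u,v$, there is an admissible curve $\gamma$ from $P$ to $Q$, with initial tangent $u$ and final tangent $v$, such that $W(\gamma)\le|P-Q|+21$.*

*Proof.* Starting at $P$, follow an arc of a unit circle, of length at most $\pi$, which turns $u$ into $v$. It ends at a point $P'$ with $|P'-P|\le2$. If $P'\neq Q$, continue along a full unit circle, tangent to $v$ at $P'$, in a plane parallel to $v$ and $Q-P'$. Cut this circle where its tangent has the direction of $Q-P'$, and insert a segment with displacement $Q-P'$. The resulting curve ends at $Q$ with tangent $v$, and $W\le2\pi+4\pi+|P-Q|+2$. ∎

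To *link* a finite list of admissible curves means to join them, in the given order, by Lemma 2.2. Points may appear in the list, with arbitrary tangents. The result is admissible, and its image contains all the curves of the list. Each junction costs at most $21$ plus the distance it bridges.

For $r,h\ge0$ set
$$
\omega(r,h):=\begin{cases}h^p,&1\le p\le2,\\ h^p+r^{p-2}h^2,&p>2.\end{cases}
$$
Recall that the only subgradient of $|\cdot|^p$ at $y\ne0$ is $p|y|^{p-2}y$. At $y=0$ the only subgradient is $0$ if $p>1$, while for $p=1$ the subgradients are the vectors of norm at most $1$.

**Lemma 2.3.** *(a) If $g$ is a subgradient of $|\cdot|^p$ at $y$, then for all $w\in\mathbb R^d$*
$$
|y-w|^p\le|y|^p-g\cdot w+C\,\omega(|y|,|w|).
$$

*(b) Let $\varphi$ be admissible, $T=\varphi'$ and $\kappa=|T'|$. If $w\in H^2$ and $|w'|\le\frac12$, then*
$$
\Big|W(\varphi+w)-W(\varphi)-\int\big[(1-3\kappa^2)T\cdot w'+2T'\cdot w''\big]\Big|\le C\int\big[(1+\kappa^2)|w'|^2+|w''|^2\big].
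$$

*Proof.* (a) For $p=1$ this is the triangle inequality. For $1<p\le2$ the gradient of $|\cdot|^p$ is $(p-1)$-Hölder, with a constant depending only on $p$. For $p>2$ the Hessian at $y$ has norm $p(p-1)|y|^{p-2}$.

(b) For a regular curve, $W(\gamma)=\int f(\gamma',\gamma'')$, where
$$
f(q,z)=|q|+|q|^{-3}|z|^2-|q|^{-5}(q\cdot z)^2.
$$
Since $T\cdot T'=0$, at $(T,T')$ we have $f_q=(1-3\kappa^2)T$ and $f_z=2T'$. For $\frac12\le|q|\le\frac32$, the operator norms of $f_{qq}$, $f_{qz}$, $f_{zz}$ are bounded by absolute multiples of $1+|z|^2$, $|z|$, $1$ respectively. Taylor's formula gives the claim. ∎

## 3. Regularity

Let $\varphi$ be a minimizer with $L>0$. We write $T:=\varphi'$, $\kappa:=|T'|$, and $W(I):=\int_I(1+\kappa^2)$ for intervals $I\subseteq[0,L]$. For $x\in\mathbb R^d$ let
$$
r(x):=\operatorname{dist}(x,\Gamma_\varphi),\qquad\sigma(x):=\min\{s:|x-\varphi(s)|=r(x)\},\qquad y(x):=x-\varphi(\sigma(x)).
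$$
The function $\sigma$ is lower semicontinuous, hence Borel. We begin with the Euler–Lagrange equation. It requires neither uniqueness of nearest points nor $\mu(\Gamma_\varphi)=0$.

**Lemma 3.1.** *There is a Borel map $g$, with $g(x)$ a subgradient of $|\cdot|^p$ at $y(x)$, such that the vector measure $\nu$ and the function $F$ defined by*
$$
\nu(J):=\int_{\sigma^{-1}(J)}g\,d\mu,\qquad F(s):=\nu((s,L])
$$
*satisfy $\nu([0,L])=0$ and*
$$
\int_0^L\big[(1-3\kappa^2)T\cdot z+2T'\cdot z'\big]\,ds=\int_0^LF\cdot z\,ds\qquad\text{for all }z\in H^1(0,L;\mathbb R^d).\tag{3.1}
$$

*Proof.* On $\{r>0\}$ set $g:=pr^{p-2}y$, which is $\mu$-integrable. For $w\in H^2(0,L;\mathbb R^d)$ define
$$
\Phi(w):=\int_0^L\big[(1-3\kappa^2)T\cdot w'+2T'\cdot w''\big]\,ds-\int_{\{r>0\}}g\cdot w(\sigma)\,d\mu .
$$
We have $\operatorname{dist}(x,\Gamma_{\varphi+tw})\le|y(x)-tw(\sigma(x))|$, with equality at $t=0$. Apply minimality to $\varphi\pm tw$, divide by $t$ and let $t\downarrow0$. By Lemma 2.3(b) and dominated convergence, $\Phi=0$ if $p>1$, while for $p=1$
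$$
|\Phi(w)|\le\int_{\{r=0\}}|w(\sigma)|\,d\mu .
$$
If $p>1$, set $g:=0$ on $\{r=0\}$. If $p=1$, then $\Phi(w)$ is a linear functional, of norm at most $1$, of $w\circ\sigma\in L^1(\{r=0\},\mu;\mathbb R^d)$. The Hahn–Banach theorem gives $g$ on $\{r=0\}$ with $|g|\le1$ and $\Phi(w)=\int_{\{r=0\}}g\cdot w(\sigma)\,d\mu$.

In both cases the first integral in the definition of $\Phi(w)$ equals $\int w\cdot d\nu$. Constant $w$ give $\nu([0,L])=0$. Then $\int w\cdot d\nu=\int_0^LF\cdot w'$ by Fubini's theorem, and (3.1) follows with $z=w'$. ∎

*Proof of Theorem 1.2(i).* By (3.1), $T'\in W^{1,1}(0,L)$ and
$$
2T''=(1-3\kappa^2)T-F,\qquad T'(0)=T'(L)=0.\tag{3.2}
$$
In particular $T'$ is bounded. By (3.2) so is $T''$, hence $\varphi\in C^{2,1}$. Now $(1-3\kappa^2)T$ is Lipschitz and $F\in BV$, so $\varphi'''\in BV$.

Multiplying (3.2) by $T$ and using $T\cdot T''=-\kappa^2$, we get
$$
F\cdot T=1-\kappa^2.\tag{3.3}
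$$
Since $F$ is right-continuous, this holds at every $s\in[0,L)$. It also holds on $(0,L]$ for the left limits of $F$.

The normal part $F^\perp:=F-(F\cdot T)T$ equals $-2(T''+\kappa^2T)$. Also $\kappa\kappa'=T'\cdot T''=-\frac12T'\cdot F^\perp$, and $\kappa'=0$ a.e. on $\{\kappa=0\}$. Hence, almost everywhere,
$$
|\varphi'''|^2=\kappa^4+\tfrac14|F^\perp|^2,\qquad|\kappa'|\le\tfrac12|F^\perp|,\qquad|F^\perp|^2=|F|^2-(1-\kappa^2)^2.\tag{3.4}
$$

Finally suppose $D:=\operatorname{diam}\operatorname{supp}\mu<\infty$. Comparison with a point of the support gives $\int r^p\,d\mu\le MD^p$. Since $F(s)=\nu((s,L])=-\nu([0,s])$, Hölder's inequality gives
$$
|F|\le\tfrac12\int|g|\,d\mu\le\tfrac p2MD^{p-1}.
$$
By (3.3), $\kappa^2\le1+\frac p2MD^{p-1}$, which is (1.2) after rescaling. ∎

**Remark 3.2.** For $p=1$ we have $1=F(0)\cdot T(0)\le\frac12\int|g|\,d\mu\le M/2$. So if $p=1$ and $M<2$, no minimizer has positive length.

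### 3.1. Bounds independent of the support

For an interval $I$ and $h\ge0$, let $R(I,h):=\int_{\sigma^{-1}(I)}\omega(r,h)\,d\mu$.

**Lemma 3.3.** *Let $w:[0,L]\to\mathbb R^d$ be Borel, with $|w|\le h$ and $w=0$ outside $I$. Let $\psi$ be an admissible curve such that $\varphi(s)+w(s)\in\Gamma_\psi$ for all $s$. Then*
$$
\int w\cdot d\nu\le W(\psi)-W(\varphi)+C\,R(I,h).
$$

*Proof.* We have $\operatorname{dist}(x,\Gamma_\psi)\le|y(x)-w(\sigma(x))|$. Apply Lemma 2.3(a), integrate, and use $\mathcal E(\varphi)\le\mathcal E(\psi)$. ∎

The natural size of a displacement is
$$
h_0:=(1+M)^{-1/p}\le1 .
$$

**Lemma 3.4.** *Let $I=[a,b]$ satisfy $W(I)\le A$.*

*(a) If $h\le h_0$, then $R(I,h)\le C_A\,h/h_0$.*

*(b) For fixed $A$ and $h$, we have $R(I,h)\to0$ as $M\to0$, uniformly in $\mu$, $\varphi$ and $I$.*

*Proof.* Let $\theta:=Mh_0^p=M/(1+M)$. If $p\le2$, then $R(I,h)\le\theta(h/h_0)^p$, and both claims follow.

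Let $p>2$. We adapt the device of adding a small coordinate cross, used for the average-distance problem by Paolini and Stepanov [14]. Let $\psi$ be obtained by linking $\varphi|_{[0,b]}$, the $2d$ translates $\varphi|_I\pm h_0e_i$, and $\varphi|_{[b,L]}$. Every gap is at most $A+2$, so $W(\psi)-W(\varphi)\le C_A$. Since $\Gamma_\psi\supseteq\Gamma_\varphi$, no distance increases.

Suppose $\sigma(x)\in I$ and $r=r(x)\ge\sqrt d\,h_0$. One of the vectors $v=\pm h_0e_i$ satisfies $y\cdot v\ge rh_0/\sqrt d$. Then $|y-v|^2\le r^2-rh_0/\sqrt d$, and so
$$
\operatorname{dist}(x,\Gamma_\psi)^p\le r^{p-2}|y-v|^2\le r^p-r^{p-1}h_0/\sqrt d .
$$
By minimality, the integral of $r^{p-1}$ over these points is at most $C_A/h_0$. The points with $r<\sqrt d\,h_0$ contribute at most $CMh_0^{p-1}\le C/h_0$. Thus $\int_{\sigma^{-1}(I)}r^{p-1}\,d\mu\le C_A/h_0$. By Hölder's inequality,
$$
\int_{\sigma^{-1}(I)}r^{p-2}\,d\mu\le M^{\frac1{p-1}}(C_A/h_0)^{\frac{p-2}{p-1}}\le C_A\,\theta^{\frac1{p-1}}h_0^{-2}.
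$$
Therefore $R(I,h)\le\theta(h/h_0)^p+C_A\theta^{1/(p-1)}(h/h_0)^2$, which implies both claims. ∎

*Proof of Theorem 1.2(ii).* We bound the force on an arc by translating the arc, and we bound its length from below by straightening it. We then combine the two estimates through (3.1).

**Claim 1.** *If $I$ is a closed interval with $W(I)\le24$, then $|\nu(J)|\le C/h_0$ for every interval $J\subseteq I$.*

Let $[a,b]$ be the closure of $J$, and choose $v$ with $|v|=h_0$ and $v\cdot\nu(J)=h_0|\nu(J)|$. Link $\varphi|_{[0,a]}$, $\varphi|_{[a,b]}+v$ and $\varphi|_{[b,L]}$. Lemma 3.3 with $w=v\mathbf 1_J$, together with Lemma 3.4(a), gives
$$
h_0|\nu(J)|\le2(h_0+21)+C\,R(I,h_0)\le C .
$$

**Claim 2.** *If $I=[a,b]$ and $W(I)=24$, then $t:=b-a\ge c\,h_0^{2/3}$.*

Let $w(s):=\varphi(a)+(s-a)T(a)-\varphi(s)$ on $I$, and $w:=0$ elsewhere. On $I$ we have $|w'|\le\int_I\kappa\le\sqrt{24t}$. Hence
$$
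|w|\le\int_I|w'|\le h:=\sqrt{24}\,t^{3/2}.
$$
If $h>h_0$, the claim holds. Otherwise $h\le1$ and $t\le1$. Extend $\varphi|_{[0,a]}$ by the segment of length $t$ in the direction $T(a)$, and link the result to $\varphi|_{[b,L]}$. The curve $\psi$ so obtained satisfies
$$
W(\psi)-W(\varphi)\le-24+t+h+21\le-1.
$$
Since $w(a)=0$, Fubini's theorem and Claim 1 give
$$
\int w\cdot d\nu=\int_a^bw'(s)\cdot\nu((s,b])\,ds\ge-Ch/h_0 .
$$
Lemmas 3.3 and 3.4(a) now yield $1\le Ch/h_0$, which proves the claim.

**Claim 3.** $\|F\|_\infty\le C/h_0$.

If $W([0,L])\le24$, this follows from Claim 1. Otherwise every $s\in[0,L]$ lies in a closed interval $I$ with $W(I)=24$. Let $t$ be its length. Let $\zeta\geq 0$ be the symmetric tent function on $I$ with integral $1$, so that $\zeta\le2/t$ and $|\zeta'|\le4/t^2$. Testing (3.1) with $\zeta$ times a constant vector and using Claim 2, we obtain
$$
\Big|\int_IF\zeta\Big|\le\frac2t\int_I(1+3\kappa^2)+\frac8{t^2}\int_I\kappa\le C(t^{-1}+t^{-3/2})\le\frac C{h_0}.
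$$
By Claim 1 the oscillation of $F$ on $I$ is at most $C/h_0$. Hence $|F(s)|\le C/h_0$.

**Conclusion.** Every $s$ lies in an interval $I$ with $W(I)\le24$ which contains a point $s'$ with $\kappa(s')^3\le C/h_0$. Indeed, if $W([0,L])\le24$, take $I=[0,L]$ and $s'=0$. Otherwise take $I$ as in Claim 3, choose $s'\in I$ with $\kappa(s')^2\le24/t$, and use Claim 2. By (3.4) and Claim 3,
$$
\kappa(s)^3\le\kappa(s')^3+3\int_I\kappa^2|\kappa'|\le\kappa(s')^3+36\|F\|_\infty\le C/h_0 .
$$
Finally $|\varphi'''|\le\kappa^2+\frac12|F|\le C/h_0$. These are the bounds (1.3). The dimension entered only through Lemma 3.4 for $p>2$. ∎

### 3.2. The sharp constants

In this subsection $p>1$ and $M\le1$, so that $\kappa\le C$ by (1.3). We write $o(1)$ for a quantity which tends to zero as $M\to0$, uniformly in $\mu$ and $\varphi$. The next lemma replaces an arc of $\varphi$ by another curve, and assigns all the mass served by the arc to one point of that curve.

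**Lemma 3.5.** *Fix $N\ge1$. Let $0\le a\le b<L$ with $b-a\le N$. Let $\gamma:[0,\Lambda]\to\mathbb R^d$ be admissible, with $\Lambda\le N$, initial tangent $T(a)$ and final tangent $T(b)$ (a point is allowed if $T(a)=T(b)$). Then for every $\tau\in[0,\Lambda]$,*
$$
2\int_a^b\kappa^2\le W(\gamma)-F(a)\cdot\big(\gamma(\tau)-\gamma(0)\big)-F(b)\cdot\big(\gamma(\Lambda)-\gamma(\tau)\big)+o(1).\tag{3.5}
$$
*For fixed $N$, the error is uniform in $a,b,\gamma,\tau$.*

*Proof.* Translate $\gamma$ so that $\gamma(0)=\varphi(a)$. Set $v:=\gamma(\Lambda)-\varphi(b)$, so that $|v|\le2N$. Let $S\ge8N$. Choose a smooth $\chi:[b,\infty)\to[0,1]$ with $\chi=1$ near $b$, $\chi=0$ on $[b+S,\infty)$, $|\chi'|\le2/S$ and $|\chi''|\le C/S^2$.

The concatenation $\psi$ of $\varphi|_{[0,a]}$, $\gamma$ and $(\varphi+\chi v)|_{[b,L]}$ is admissible. Apply Lemma 2.3(b) on $[b,L]$, and (3.1) with $z=\chi'v$ extended by zero to $[0,b]$. This gives
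$$
W(\psi)-W(\varphi)\le W(\gamma)-\int_a^b(1+\kappa^2)+\int_b^L\chi'\,F\cdot v+\frac{CN^2}S .
$$

Define $w:=0$ on $[0,a]$, $w:=\gamma(\tau)-\varphi$ on $(a,b]$, and $w:=\chi v$ on $(b,L]$. Then $\varphi+w$ takes values in $\Gamma_\psi$, and $|w|\le2N$. Moreover $w$ vanishes outside $I:=[a,\min\{b+S,L\}]$, and $W(I)\le C(N+S)$. Integrating by parts, and using $F(L)=0$ and (3.3), we find
$$
\begin{aligned}
\int_{(a,b]}w\cdot d\nu&=F(a)\cdot\big(\gamma(\tau)-\gamma(0)\big)-F(b)\cdot\big(\gamma(\tau)-\varphi(b)\big)-\int_a^b(1-\kappa^2),\\
\int_{(b,L]}w\cdot d\nu&=F(b)\cdot v+\int_b^L\chi'\,F\cdot v .
\end{aligned}
$$
When we insert these formulas in Lemma 3.3, the terms containing $\chi'$ cancel. What remains is (3.5) with error $CN^2/S+C\,R(I,2N)$. By Lemma 3.4(b), it suffices to let $M\to0$ and then $S\to\infty$. ∎

*Proof of Theorem 1.2(iii).*

**Claim 1.** $\|F\|_\infty\le1+o(1)$.

Fix $n\ge1$, and let $s\in[0,L)$ with $F(s)\ne0$. By Lemma 2.2 there is a curve $\gamma$ with both end tangents equal to $T(s)$, displacement $nF(s)/|F(s)|$, and $W(\gamma)\le n+21$. Lemma 3.5 with $a=b=s$ and $N=n+21$ gives
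$$
0\le n+21-n|F(s)|+o(1).
$$
Since $n$ is arbitrary, the claim follows.

Set $\eta:=\|F\|_\infty^2-1$. As $F(0)\cdot T(0)=1$, we have $0\le\eta=o(1)$. By (3.4),
$$
4|\kappa'|^2\le2\kappa^2-\kappa^4+\eta,\qquad|\varphi'''|^2\le\tfrac34\kappa^4+\tfrac12\kappa^2+\tfrac14\eta.\tag{3.6}
$$

**Claim 2.** *Fix $N\ge\pi$. For small $M$, $\int_a^b\kappa^2\le6$ whenever $0\le a\le b<L$ and $b-a\le N$.*

Use (3.5) with $\tau=0$, where $\gamma$ is an arc of a unit circle, of length at most $\pi$, turning $T(a)$ into $T(b)$. We get $2\int_a^b\kappa^2\le2\pi+2|F(b)|+o(1)\le12$.

**Claim 3.** $\|\kappa\|_\infty\le1+o(1)$.

Suppose not. Then there are $k\in(1,\sqrt2)$ and a sequence of minimizers with $M\to0$, each having a point $s$ with $\kappa(s)\ge k$. We omit the index of the sequence.

Fix $\rho\in(0,1)$. By Claim 2, for small $M$ every closed interval of length $7/\rho^2$ in $[0,L)$ contains a point where $\kappa\le\rho$. Also $\kappa$ is continuous and vanishes at $0$ and $L$. So there are $0\le a<s<b<L$ with
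$$
b-a\le N:=14/\rho^2,\qquad\kappa(a),\kappa(b)\le\rho .
$$
By (3.3), $|F-T|^2\le\eta+2\kappa^2$. Hence, for small $M$,
$$
|F(a)-T(a)|\le2\rho,\qquad|F(b)-T(b)|\le2\rho.\tag{3.7}
$$

We first bound the left side of (3.5) from below. For $u\in[\rho,k]$ let
$$
G(u):=\int_\rho^u\frac{4\xi^2\,d\xi}{\sqrt{2\xi^2-\xi^4+\eta}},
$$
and extend $G$ continuously by constants. By (3.6), $|(G\circ\kappa)'|\le2\kappa^2$ almost everywhere. Integrating over $[a,s]$ and $[s,b]$ gives
$$
2\int_a^b\kappa^2\ge2G(k)=8\big(\sqrt{2-\rho^2}-\sqrt{2-k^2}\big)+o(1).\tag{3.8}
$$

For the upper bound, join $T(a)$ to $T(b)$ by a shortest arc of the unit sphere, of length $2\alpha\le\pi$. On this arc, let $\phi\in[0,\alpha]$ be the angular distance to the nearer end. Let $\gamma$ be a curve whose unit tangent runs through the arc with speed $\sqrt{1-\cos\phi+\rho}$, and let $\tau$ be the time at which the tangent reaches the midpoint. This curve approximates two pieces of the borderline elastica. Its length satisfies $\Lambda\le\pi/\sqrt\rho\le N$, and
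$$
\begin{aligned}
&W(\gamma)-T(a)\cdot\big(\gamma(\tau)-\gamma(0)\big)-T(b)\cdot\big(\gamma(\Lambda)-\gamma(\tau)\big)\\
&\qquad=2\int_0^\alpha\frac{2(1-\cos\phi)+\rho}{\sqrt{1-\cos\phi+\rho}}\,d\phi
\le4\int_0^{\pi/2}\sqrt{1-\cos\phi+\rho}\,d\phi\le8(\sqrt2-1)+2\pi\sqrt\rho .
\end{aligned}
$$
By (3.7), replacing $T(a),T(b)$ with $F(a),F(b)$ changes the left side by at most $2\rho\Lambda\le2\pi\sqrt\rho$. Combining (3.5) with (3.8) and letting $M\to0$, we obtain
$$
8\big(\sqrt{2-\rho^2}-\sqrt{2-k^2}\big)\le8(\sqrt2-1)+4\pi\sqrt\rho .
$$
Letting $\rho\to0$ gives $\sqrt{2-k^2}\ge1$. This contradicts $k>1$ and proves the claim.

Claim 3 and (3.6) give $\|\varphi'''\|_\infty^2\le\frac54+o(1)$, which completes the proof. ∎

### 3.3. Sharpness

*Proof of Theorem 1.3(i).* Define $t,h>0$ by
$$
h=t^{3/2}/10,\qquad M=3(10/h)^p.
$$
Then $t^{-1/2}$ is a constant multiple of $M^{1/(3p)}$. We take $M$ so large that $t\le1/10$. Put mass $M/3$ at each of the points $-te_1$, $he_2$, $te_1$.

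The circular arc through these points has length at most $\pi t$ and curvature at most $2h/t^2$. Hence every minimizer satisfies
$$
\mathcal E(\varphi)\le\pi t+\pi/25<1/2 .
$$
Since $\frac M3(h/10)^p=1$, each atom lies within $h/10$ of $\Gamma_\varphi$. In particular $L\ge t$. Moreover $\int\kappa\le\frac12W(\varphi)\le\frac14$, so $|\varphi(s)-\varphi(s')|\ge\frac34|s-s'|$ for all $s,s'$.

Let $s_1\le s_2\le s_3$ be the values of $\sigma$ at the atoms. Then $|\varphi(s_3)-\varphi(s_1)|\le3t$, so $s_3-s_1\le4t$. Each atom is at distance at least $h$ from the segment joining the other two. Together with the error bound for linear interpolation, this gives
$$
\tfrac45h\le\operatorname{dist}\big(\varphi(s_2),[\varphi(s_1),\varphi(s_3)]\big)\le\tfrac18(4t)^2\|\kappa\|_\infty .
$$
Thus $\|\kappa\|_\infty\ge t^{-1/2}/25$. Since $\kappa(0)=0$,
$$
\|\kappa\|_\infty^3\le3\int_0^L\kappa^2|\kappa'|\le\tfrac32\|\kappa'\|_\infty .
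$$
By (3.4), both $\|\varphi'''\|_\infty$ and $\|F\|_\infty$ are therefore at least $ct^{-3/2}$. This proves the two lower bounds.

The function $F$ is piecewise constant, because $\nu$ consists of at most three atoms. If $\varphi$ were $C^3$, then $F$ would be constant on $(0,L)$ by (3.2). Testing (3.1) with constants would give $L|F|\le3W(\varphi)\le\frac32$, so $|F|\le3/(2t)$. For large $M$ this contradicts $\|F\|_\infty\ge ct^{-3/2}$. All constants in this proof are independent of $d$. ∎

*Proof of Theorem 1.3(ii).* We force a hairpin turn by placing an atom beside a heavy segment. Define $r_*>0$ by $pr_*^{p-1}=2$, and let
$$
\Sigma:=\{\xi e_1:|\xi|\le6r_*\},\qquad x_0:=2r_*e_2,\qquad\mu_n:=n\,\mathcal H^1|_\Sigma+\delta_{x_0}.
$$
For the moment we drop the normalization. We take $\lambda=1$ and choose $\varepsilon_n\to0$ so fast that $M_n:=\mu_n(\mathbb R^d)\,\varepsilon_n^{(p-1)/2}\to0$. Let $\varphi_n$ be arbitrary minimizers, with images $\Gamma_n$.

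**Claim.** $\max_{x\in\Sigma}\operatorname{dist}(x,\Gamma_n)\to0$ *and* $\operatorname{dist}(x_0,\Gamma_n)\to r_*$.

Link the left half of $\Sigma$, the point $r_*e_2$ and the right half of $\Sigma$, using Lemma 2.2 rescaled by $\sqrt{\varepsilon_n}$. This shows that
$$
\mathcal E(\varphi_n)\le14r_*+r_*^p+42\sqrt{\varepsilon_n}.
$$
So the constant-speed parameterizations of $\varphi_n$ on $[0,1]$ are bounded and equi-Lipschitz. Let $\gamma$ be the uniform limit of a subsequence. Since $\int_\Sigma\operatorname{dist}(x,\Gamma_n)^p\,d\mathcal H^1=O(1/n)$, we have $\Sigma\subseteq\Gamma_\gamma$. Let $z=\gamma(t_0)$ be a point of $\Gamma_\gamma$ nearest to $x_0$, and set $r_0:=|z-x_0|\le2r_*$. By lower semicontinuity of length,
$$
\operatorname{length}(\gamma)+r_0^p\le14r_*+r_*^p .
$$

On the other hand,
$$
\operatorname{length}(\gamma)\ge12r_*+2(2r_*-r_0).\tag{3.9}
$$
This is clear if $z\in\Sigma$, since then $r_0=2r_*$. If $z\notin\Sigma$, there are two cases.

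- Both ends of $\Sigma$ are visited on the same side of $t_0$. They are at distance at least $6r_*-r_0\ge4r_*$ from $z$, so the length is at least $16r_*$.
- The curve meets $\Sigma$ both before and after $t_0$. The component of $\{t:\gamma(t)\notin\Sigma\}$ containing $t_0$ then carries length at least $2\operatorname{dist}(z,\Sigma)\ge2(2r_*-r_0)$. The rest of the curve covers $\Sigma$, so it has length at least $12r_*$.

This proves (3.9). Consequently $r_0^p-2r_0\le r_*^p-2r_*$. The function $\xi\mapsto\xi^p-2\xi$ on $[0,\infty)$ has its unique minimum at $r_*$, so $r_0=r_*$. The convergent subsequence was arbitrary, and the claim follows.

By the claim, for large $n$ no point of $\Sigma$ shares a nearest point on $\Gamma_n$ with $x_0$. We now pass to the normalized problem and set $s_n:=\sigma(x_0/\sqrt{\varepsilon_n})$. Normalization divides the force $pr^{p-1}\,d\mu$ by $\lambda=1$. Hence
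$$
|\nu(\{s_n\})|=p\operatorname{dist}(x_0,\Gamma_n)^{p-1}\to2 .
$$
By Claim 1 of Section 3.2, $\|F\|_\infty\le1+o(1)$. Since $\nu(\{0\})=-F(0)$ and $\nu(\{L\})=F(L-)$, the parameter $s_n$ is interior for large $n$. Thus $F$ jumps at $s_n$, and by (3.2) so does the third derivative.

The vectors $F(s_n-)$ and $F(s_n)$ have norm at most $1+o(1)$, and their distance tends to $2$. By (3.3) they have the same tangential component $1-\kappa(s_n)^2$. So the norms of their normal components tend to $1$, and $\kappa(s_n)\to1$. By (3.4), the one-sided limits at $s_n$ of the norm of the third derivative tend to $\sqrt5/2$.

The minimizers $\varphi_n$ were arbitrary. Hence, for large $n$, all minimizers of the normalized problem of mass $M_n$ have the required properties. Given $M$, choose such an $n$ with $M_n<M$, and add an atom of mass $M-M_n$ at a point of one minimizer. The minimum value does not change, and no energy decreases. So every minimizer for the new measure is a minimizer for the old one. Undoing the normalization completes the proof. ∎

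### 3.4. Consequences of Theorem 1.2

The examples above contain atoms. For sufficiently diffuse measures the third derivative has no jumps.

**Corollary 3.6.** *Let $\varphi$ be a minimizer of Problem 1.1 with $L>0$.*

*(a) If $\mu$ vanishes on hyperplanes, then $\varphi\in C^3([0,L])$.*

*(b) If $\mu$ has compact support and a density in $L^q$, $1<q\le\infty$, then $\varphi\in C^{3,1-1/q}([0,L])$.*

*Proof.* By (3.2), $2\varphi'''+F$ is Lipschitz, so it suffices to study $F$ on $(0,L)$. If $\sigma(x)\in(0,L)$, then $y(x)$ is orthogonal to $T(\sigma(x))$.

(a) For $s\in(0,L)$ the set $\sigma^{-1}(\{s\})$ lies in a hyperplane, so $\nu(\{s\})=0$. Hence $F$ is continuous on $(0,L)$. Being of bounded variation, it has limits at both ends.

(b) Let $R_0:=\max_{\operatorname{supp}\mu}r$ and $0<a<b<L$. If $x\in\operatorname{supp}\mu$ and $\sigma(x)\in[a,b]$, then
$$
|(x-\varphi(a))\cdot T(a)|\le|\varphi(\sigma(x))-\varphi(a)|+|y(x)|\,|T(\sigma(x))-T(a)|\le(1+R_0\|\kappa\|_\infty)(b-a).
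$$
These points therefore lie in the intersection of a fixed ball with a slab of width $O(b-a)$. Since $g$ is bounded on $\operatorname{supp}\mu$, Hölder's inequality gives $|F(a)-F(b)|=O\big((b-a)^{1-1/q}\big)$, uniformly in $a$ and $b$. ∎
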